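# Bootstrapping k-Means Clustering: Necessary and Sufficient Conditions When Hyperplanes Have Probability Zero

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $b_n$ be the vector of optimal $k$-means centers of $n$ independent observations from a distribution $F$ on $\mathbb R^d$, and let $b_n^*$ be its bootstrap version. Jhun (1990) showed that $\sqrt n(b_n^*-b_n)$ has the correct limit under the conditions of Pollard's central limit theorem. Assuming only that $F$ gives probability zero to every hyperplane, we determine exactly when this happens. The bootstrap distribution converges in probability to a nonrandom law if and only if $F$ has a finite second moment, the optimal centers are unique, and the population sum of squares has a positive definite quadratic expansion at the optimum. It converges almost surely to such a law if and only if, in addition, a series test on second differences is satisfied. When the second moment is finite, we also characterize consistency under every other scalar normalization tending to infinity. Examples show that the two modes of convergence differ, and that the bootstrap can succeed with a singular Hessian.

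## 1. Introduction

Let $X_1,X_2,\dots$ be independent with distribution $F$ on $\mathbb R^d$, and let $F_n$ be the empirical distribution of the first $n$ of them. For a vector of centers $a=(a_1,\dots,a_k)$ put
$$\psi_a(x)=\min_i|x-a_i|^2,\qquad W(a)=\int\psi_a\,dF,\qquad W_n(a)=\int\psi_a\,dF_n .$$
The $k$-means procedure estimates a minimizer $b$ of $W$ by a minimizer $b_n$ of $W_n$.

Pollard (1981, 1982) proved consistency and asymptotic normality of $b_n$. His central limit theorem requires a second moment, a unique optimum, a continuous and suitably dominated density, and a nonsingular Hessian. Serinko and Babu (1992) and Radchenko (2008) found slower rates in singular cases. Jhun (1990) showed that the bootstrap of Efron (1979) is consistent under Pollard's conditions. General theorems for M-estimators, such as those of Arcones and Giné (1992) and Cheng and Huang (2010), start from a local expansion of the criterion instead of a density. All these conditions are sufficient ones.

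Converses are known for the mean (Giné and Zinn (1989)) and for linear statistics (Mammen (1992)). For nonsmooth statistics, the closest work is that of Knight (1998) on quantiles, and of Dümbgen (1993) and Fang and Santos (2019) on directionally differentiable functionals. There the bootstrap limit has the form $m(Z+Z')-m(Z)$, and consistency requires $m$ to be linear. We borrow this idea. Those papers assume a local expansion from the start, whereas here its existence has to be proved.

In this paper we assume only that

**(H)** every hyperplane has $F$-probability zero.

This holds whenever $F$ has a density. Under (H), Theorem 2 gives necessary and sufficient conditions for consistency of the bootstrap at rate $\sqrt n$, both in probability and almost surely. Theorem 3 treats other rates, in probability and under a second moment. The sufficiency half of the statement in probability at rate $\sqrt n$ is standard M-estimation theory. The contributions are the necessity of the three conditions on $F$, the exact condition for almost sure convergence, and the condition on $W$ for general rates.

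The proofs use the convex conjugate of $W$, which has convergent rescalings even when $W$ is neither smooth nor convex. McCann's (1995) uniqueness theorem for monotone maps identifies the limits. A one-sided bound on the curvature of $W$, which is special to $k$-means, carries the conclusion back to $W$.

## 2. Consistency

We first recall the known result, then state and prove the characterizations. Assumption (H) is in force throughout, and $k$ and $d$ are fixed.

### 2.1 Asymptotic method

Write $p=kd$, $Qf=\int f\,dQ$ and $\langle x\rangle=1+|x|$. The positive constants $C,c$ may change from line to line. Assign $x$ to its nearest center $a_i$, with ties going to the smallest index. Let $s_a(x)\in\mathbb R^p$ have $i$th block $x-a_i$ and all other blocks zero. Then
$$\psi_{a+h}\le\psi_a-2h\cdot s_a+|h|^2, \tag{1}$$
$$\psi_{a+h}-\psi_a=-2\int_0^1 h\cdot s_{a+\theta h}\,d\theta. \tag{2}$$
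For (1), keep $x$ in its old cluster. For (2), note that wherever a minimum of finitely many quadratics in $\theta$ is differentiable, its derivative is that of each active quadratic.

By (1), if $Q$ has a second moment then every minimizer of $a\mapsto Q\psi_a$ satisfies $Qs_a=0$. Hence, if $F|x|^2<\infty$ and $b$ minimizes $W$,
$$0\le W(b+h)-W(b)\le|h|^2. \tag{3}$$
Each cluster of $b$ has positive probability (Lemma 2), so (H) makes $V=F(s_bs_b')$ positive definite.

**Theorem 1 (Pollard (1982)).** *Suppose that*

*(i) the minimizer $b$ is unique up to relabelling;*

*(ii) $F|x|^2<\infty$;*

*(iii) $F$ has a continuous density $f$;*

*(iv) $f(x)\le f_0(|x|)$, where $\int_0^\infty r^df_0(r)\,dr<\infty$;*

*(v) the Hessian $2\Gamma$ of $W$ at $b$ is positive definite.*

*Then $\sqrt n(b_n-b)$ converges weakly to $N(0,\Gamma^{-1}V\Gamma^{-1})$.*

Jhun's theorem says that under (i)–(v) the bootstrap distribution has the same limit.

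### 2.2 Bootstrap procedure

Let $F_n^*$ be the empirical distribution of $n$ independent draws from $F_n$, and put $W_n^*(a)=F_n^*\psi_a$. Let $b_n$ and $b_n^*$ be any measurable choices of global minimizers of $W_n$ and $W_n^*$. We label $b_n^*$ to be nearest to $b_n$. If $W$ is finite and has a unique minimizer $b$ up to relabelling, we label $b_n$ to be nearest to $b$. Otherwise the labelling of $b_n$ is arbitrary. Probability given the data is written $P^*$.

Consider the following conditions.

**(C1)** $F|x|^2<\infty$.

**(C2)** The minimizer $b$ of $W$ is unique up to relabelling.

**(C3)** $W(b+h)=W(b)+h'\Gamma h+o(|h|^2)$ for a symmetric positive definite $\Gamma$.

Under (C3) put
$$\Delta(h,u)=W(b+h+u)+W(b+h-u)-2W(b+h)-2u'\Gamma u,$$
$$\rho_j(\varepsilon)=\inf\{2^j|h|:\ |\Delta(h,u)|>\varepsilon4^{-j}\text{ for some }|u|\le2^{-j}\},$$
with $\inf\emptyset=\infty$. Thus $\rho_j(\varepsilon)$ is the distance from $b$, in units of $2^{-j}$, to the nearest place where the curvature at scale $2^{-j}$ is wrong by $\varepsilon$. Condition (C3) implies $\rho_j(\varepsilon)\to\infty$. The last condition specifies how fast.

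**(C4)** $\sum_j\exp\{-c\rho_j(\varepsilon)^2\}<\infty$ for all $\varepsilon>0$ and $c>0$.

**Theorem 2 (Main result).** *Assume (H), and let $\mu_n$ be the law of $\sqrt n(b_n^*-b_n)$ under $P^*$.*

*(a) $\mu_n$ converges weakly, in probability, to a nonrandom probability law if and only if (C1)–(C3) hold. The limit is then $N(0,\Gamma^{-1}V\Gamma^{-1})$, which is also the limit law of $\sqrt n(b_n-b)$.*

*(b) $\mu_n$ converges weakly, almost surely, to a nonrandom probability law if and only if (C1)–(C4) hold. If (C1)–(C3) hold and (C4) fails, then for almost every sample sequence $\mu_n$ has no weak limit.*

So Pollard's conditions (i) and (ii) are necessary, as is (v) in the form (C3), while (iii) and (iv) are not needed. Under (i)–(v), $W$ is twice continuously differentiable near $b$ (see Pollard (1982), Lemma C). Then $\rho_j(\varepsilon)$ grows geometrically, so Theorem 2 contains Jhun's theorem in both modes of convergence. Condition (C4) also holds if the remainder in (C3) is $o(|h|^2/\log\log(1/|h|))$, since then $\rho_j(\varepsilon)^2/\log j\to\infty$.

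When (C3) fails, another normalization may succeed. Under (C1) and (C2), fix $\eta_0>0$ such that $b$ is the only minimizer of $W$ within distance $\eta_0$ of $b$, and define
$$g(y)=\max_{|h|\le\eta_0}\{2y\cdot h-W(b+h)+W(b)\}. \tag{4}$$
The function $g$ is convex and nonnegative, and $g(0)=0$. By (3), $g(y)\ge|y|^2$ for $|y|\le\eta_0$. The maximizers in (4) tend to zero with $y$, so near the origin $g$ does not depend on $\eta_0$.

**Theorem 3.** *Assume (H) and (C1), and let $r_n\to\infty$. The following are equivalent.*

*(a) The $P^*$-law of $r_n(b_n^*-b_n)$ converges weakly, in probability, to a nonrandom probability law.*

*(b) For some fixed vector $a$, $r_n(b_n-a)$ converges weakly to a normal law, possibly degenerate.*

*(c) Condition (C2) holds, and $r_n\sqrt n\,g(z/\sqrt n)\to z'Az$ for every $z$, where $A$ is symmetric and nonnegative definite.*

*Both limit laws are then $N(0,AVA)$. If $A\ne0$, then $r_n/\sqrt n$ is bounded and slowly varying.*

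The proofs use Lemmas 1–6 of Appendix 1 and the published results collected in Appendix 2.

**The local problem.** Assume (C1) and (C2). Put $\mathbb G_n=\sqrt n(F_n-F)$, $\mathbb G_n^*=\sqrt n(F_n^*-F_n)$, and
$$T_n=r_n(b_n-b),\quad T_n^*=r_n(b_n^*-b),\quad Z_n=\mathbb G_ns_b,\quad Z_n^*=\mathbb G_n^*s_b,$$
$$q_n(t)=r_n\sqrt n\{W(b+t/r_n)-W(b)\},$$
$$g_n(z)=r_n\sqrt n\,g(z/\sqrt n)=\max_{|t|\le r_n\eta_0}\{2z\cdot t-q_n(t)\}.$$
Given $\eta_n\to0$, let
$$\delta_n=2\sup_{|a-b|\le\eta_n}|\mathbb G_n(s_a-s_b)|,\qquad \delta_n^*=\delta_n+2\sup_{|a-b|\le\eta_n}|\mathbb G_n^*(s_a-s_b)|.$$
If $b_n$ and $b_n^*$ are within $\eta_n$ of $b$, their optimality and (2) give, for all $|t|\le r_n\eta_n$,
$$q_n(T_n)-2Z_n\cdot T_n\le q_n(t)-2Z_n\cdot t+\delta_n|t-T_n|, \tag{5}$$
$$q_n(T_n^*)-2(Z_n+Z_n^*)\cdot T_n^*\le q_n(t)-2(Z_n+Z_n^*)\cdot t+\delta_n^*|t-T_n^*|. \tag{6}$$

By (H) and dominated convergence, $F|s_a-s_b|^2\to0$ as $a\to b$. Proposition 2 therefore gives $\delta_n\to0$ in probability. It also shows that, for almost every sample sequence, $\delta_n^*-\delta_n\to0$ in $P^*$-probability and $Z_n^*\Rightarrow N(0,V)$ under $P^*$. In particular $(Z_n,Z_n^*)\Rightarrow(Z,Z')$, a pair of independent $N(0,V)$ vectors.

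**Proof of Theorem 3.** Each of (a) and (b) implies (C2), by Lemma 2, so we may assume (C2). Let $\eta_n\to0$ so slowly that $b_n$ and $b_n^*$ are within $\eta_n$ of $b$ with probability tending to one, and that the maximizers in (4) have norm at most $\eta_n$ when $|y|\le n^{-1/4}$.

By (5) and (6), Lemma 3 applies to both $(Z_n,T_n)$ and $(Z_n+Z_n^*,T_n^*)$, with $\varphi_n$ the restriction of $q_n$ to $|t|\le r_n\eta_n$. Its conjugate $\varphi_n^\#$ equals $g_n$ on $|z|\le n^{1/4}$.

*(c) implies (a) and (b).* Lemma 3 gives $T_n=AZ_n+o_P(1)$ and $T_n^*=A(Z_n+Z_n^*)+o_P(1)$. Hence $T_n^*-T_n=AZ_n^*+o_P(1)$, and both assertions follow.

*(b) implies (c).* Here $a=b$. By Lemma 3(c), $g_n(z)\to z'Az+2v\cdot z$ for some $A$ and $v$. Since $g_n\ge0$, we have $v=0$.

*(a) implies (c).* Let $\nu$ be the limit law. The sequence $T_n^*-T_n$ is tight, and we first show that $T_n$ is tight. Take $t=0$ in (6) and use $q_n\ge0$. With $e_n=T_n/|T_n|$, this gives
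$$|T_n|\{-2(Z_n+Z_n^*)\cdot e_n-\delta_n^*\}\le(2|Z_n+Z_n^*|+\delta_n^*)\,|T_n^*-T_n|=O_P(1). \tag{7}$$
If $T_n$ is not tight, there are $K_n\to\infty$ and $K$ such that $P(|T_n|>K_n,\ |Z_n|\le K)$ is bounded away from zero along a subsequence. The vector $e_n$ depends only on the data and $V$ is nonsingular. So $P^*(Z_n^*\cdot e_n\le-K-1)$ exceeds a positive constant, outside an event of vanishing probability. The left side of (7) then exceeds $K_n$ with probability bounded away from zero, a contradiction.

By Lemma 3(a), $g_n$ is pointwise bounded and $T_n^*$ is tight. Take any subsequence along which $g_n$ converges to a convex function $\gamma$, and put $m=\frac12\nabla\gamma$. By Lemma 3(b),
$$(Z_n,\ T_n^*-T_n)\Rightarrow\big(Z,\ m(Z+Z')-m(Z)\big).$$
By (a), this limit has law $N(0,V)\otimes\nu$. Hence, for almost every $z$, the map $z'\mapsto m(z+z')-m(z)$ carries $N(0,V)$ to $\nu$. Each of these maps is the gradient of a convex function. By Proposition 4 they all agree almost everywhere with a single map $m_0$, so
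$$m(z+z')=m(z)+m_0(z')\quad\text{for almost every }(z,z').$$
Convolve in $z$ with a smooth compactly supported kernel and differentiate in $z$. This shows that every mollification of $m$ has constant derivative, so $m$ is affine almost everywhere. Since $\gamma\ge0=\gamma(0)$, we get $\gamma(z)=z'Az$ with $A$ symmetric and nonnegative definite, and $\nu=N(0,AVA)$.

The law $\nu$ determines $A$, because $V^{1/2}AV^{1/2}$ is the nonnegative square root of $V^{1/2}(AVA)V^{1/2}$. All subsequential limits of $g_n$ therefore agree, which proves (c).

Finally, $g_n(z)\ge r_n|z|^2/\sqrt n$ for large $n$, so $r_n/\sqrt n$ is bounded. If $z'Az>0$, locally uniform convergence gives
$$\frac{r_N\sqrt N}{r_n\sqrt n}=\frac{g_N(z\sqrt{N/n})}{g_n(z)}=\frac Nn(1+o(1))$$
uniformly for $n\le N\le2n$. So $r_n/\sqrt n$ is slowly varying. ∎

**Proof of Theorem 2(a).** From now on $r_n=\sqrt n$. Suppose $\mu_n$ converges as stated. Lemma 1 gives (C1). Theorem 3 gives (C2) and $g_n(z)\to z'Az$, where $A\ge I$ because $g(y)\ge|y|^2$ near zero. By (1), Lemma 4 applies to $q_n$ on $|t|\le\eta_0\sqrt n$. So $q_n(t)\to t'A^{-1}t$ locally uniformly. Every small $h\ne0$ can be written as $t/\sqrt n$ with $1\le|t|\le2$, and (C3) follows with $\Gamma=A^{-1}$.

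Conversely, (C1)–(C3) give $g(y)=y'\Gamma^{-1}y+o(|y|^2)$, and Theorem 3 applies. ∎

**Proof of Theorem 2(b).** By part (a) we may assume (C1)–(C3). Put $A=\Gamma^{-1}$ and define $j=j(n)$ by $4^{j-1}<n\le4^j$. Take $\eta_n=L_j/\sqrt n$, where $L_j\to\infty$ is the sequence of Lemma 5. Fix a sample sequence for which the almost sure conclusions of Lemmas 2 and 5 and Proposition 2 hold.

By (C2) and (C3), $q_n(t)\ge c|t|^2$ for $|t|\le\eta_0\sqrt n$. By (2) and optimality, for large $n$,
$$q_n(T_n)\le2|T_n|\sup_{|a-b|\le\eta_0}|\mathbb G_ns_a|.$$
Lemma 5 now gives $|T_n|+|Z_n|=o(L_j)$. In the same way $|T_n^*|\le o(L_j)+O_{P^*}(1)$. Thus, with $P^*$-probability tending to one, (5) and (6) hold for all $|t|\le L_j$. Moreover $\delta_n\to0$ and $\delta_n^*=o_{P^*}(1)$. Taking $t=0$ gives, with $P^*$-probability tending to one,
$$|T_n|+|T_n^*|\le C(1+|Z_n|+|Z_n^*|). \tag{8}$$
Write $\Delta_n(t,u)=q_n(t+u)+q_n(t-u)-2q_n(t)-2u'\Gamma u$.

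*Sufficiency of (C4).* Fix a rational $\varepsilon>0$. By definition, $|\Delta_n(t,u)|\le\varepsilon$ when $|t|<\rho_j(\varepsilon)/2$ and $|u|\le1/2$. For every integer $N\ge1$,
$$\Delta_n(t,u)=\sum_{|i|<N}(N-|i|)\,\Delta_n(t+iu/N,\ u/N).$$
The weights sum to $N^2$. Taking $N=\lceil2|u|\rceil$ gives
$$|\Delta_n(t,u)|\le\varepsilon(1+2|u|)^2\quad\text{whenever }|t\pm u|<\rho_j(\varepsilon)/2. \tag{9}$$

Put $U=T_n^*-T_n$, $\bar t=(T_n+T_n^*)/2$ and $w=AZ_n^*$. By (C4) and Lemma 6(a), we may assume $1+|Z_n|=o(\rho_j(\varepsilon))$. By (8), the four points $T_n$, $T_n^*$, $\bar t\pm w/2$ then have norm less than $\min\{L_j,\rho_j(\varepsilon)/2\}$, with $P^*$-probability tending to one.

Add (5) at $t=\bar t-w/2$ to (6) at $t=\bar t+w/2$. The terms in $Z_n$ cancel. Applying (9) at $\bar t$ with $u=U/2$ and with $u=w/2$, we get
$$\tfrac12(U-w)'\Gamma(U-w)\le\varepsilon\{(1+|U|)^2+(1+|w|)^2\}+\delta_n^*|U-w|.$$
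Since $w=O_{P^*}(1)$ and $\varepsilon$ is arbitrary, $U-AZ_n^*=o_{P^*}(1)$. Hence $\mu_n\Rightarrow N(0,AVA)$.

*Necessity of (C4).* Suppose $\sum_j\exp\{-c_0\rho_j(\varepsilon)^2\}=\infty$ for some $\varepsilon,c_0>0$. Fix an integer $l\ge1$ and let $J=\{j:\rho_{j+l}(\varepsilon)\le j\}$. Then $\sum_{j\in J}\exp\{-c_0\rho_{j+l}(\varepsilon)^2\}=\infty$. For $j\in J$ and $n=4^j$, there are $t_j$ and $u_j$ with
$$|t_j|\le2^{-l}(\rho_{j+l}(\varepsilon)+1),\qquad|u_j|\le1,\qquad|\Delta_n(t_j,u_j)|>\varepsilon4^{-l}. \tag{10}$$

The convex function $g_n(z)-2z\cdot t_j$ vanishes at zero. For large $j\in J$ it is positive on the sphere $|z|=2|t_j|+1$, because $g_n(z)\ge|z|^2$ there. So it has a minimizer $z_j$ inside that sphere, and $2t_j\in\partial g_n(z_j)$. Choose $l$ so large that $\sum_{j\in J}\exp(-C_0|z_j|^2)=\infty$, where $C_0$ is the constant of Lemma 6(b). That lemma gives, almost surely,
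$$|Z_{4^j}-z_j|\le1\quad\text{for infinitely many }j\in J. \tag{11}$$

Suppose that our sample sequence satisfies (11) and that $\mu_n\Rightarrow N(0,AVA)$. Define
$$\varphi_n(t)=q_n(T_n+t)-2Z_n\cdot(T_n+t)+g_n(Z_n)\qquad\text{for }|T_n+t|\le L_j.$$
Maximizers in $g_n(z)$ have norm at most $C|z|$, and $Z_n=o(L_j)$. So for large $n$ we have $\min\varphi_n=0$ and, on any given bounded set,
$$\varphi_n^\#(z)=g_n(Z_n+z)-g_n(Z_n)-2z\cdot T_n.$$
By (6), Lemma 3 applies under $P^*$ to $(Z_n^*,T_n^*-T_n)$, and part (c) gives $\varphi_n^\#(z)\to z'Az$. By Lemma 4, $\varphi_n(t)\to t'\Gamma t$ locally uniformly.

Along the indices in (11), $2(t_j-T_n)$ is a subgradient of $\varphi_n^\#$ at the point $z_j-Z_n$ of the unit ball. Hence $t_j-T_n$ is bounded. Since $\varphi_n$ and $q_n(T_n+\cdot)$ have the same second differences, $\Delta_n(t_j,u_j)\to0$ along these indices. This contradicts (10).

So, almost surely, $\mu_n$ does not converge to $N(0,AVA)$. By part (a), a fixed subsequence does converge to this law almost surely, so $\mu_n$ has no other limit either. ∎

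## 3. Examples

Take $d=1$ and $k=2$. Let $F$ be a continuous symmetric distribution function with finite variance. Put $M(\theta)=E|X-\theta|$ and $\beta=M(0)$, so that $M'=2F-1$. Let $b=(-\beta,\beta)$ and $h=(\theta-\zeta,\theta+\zeta)$, with $\beta+\zeta\ge0$. Since $\psi_{b+h}(x)=(|x-\theta|-\beta-\zeta)^2$,
$$W(b+h)-W(b)=\theta^2+\zeta^2-2(\beta+\zeta)(M(\theta)-\beta)=\kappa(\theta)+(\beta+\zeta-M(\theta))^2, \tag{12}$$
where $\kappa(\theta)=\beta^2+\theta^2-M(\theta)^2$.

Thus $b$ is the unique optimum if and only if $\kappa(\theta)>0$ for all $\theta\ne0$. In that case, by (12) and convexity of $M$, condition (C3) holds if and only if $F'(0)$ exists and $2\beta F'(0)<1$.

The first two examples have densities on $[-1,1]$ with $|f-\frac12|\le\frac1{20}$. Then $\beta\le0.55$ and $M(\theta)\le\beta+0.55\,\theta^2$. So $\kappa(\theta)\ge0.09\,\theta^2$ on $[-1,1]$, while $\kappa=\beta^2$ elsewhere, and (C2) holds.

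**Example 1.** Let $F(x)=\frac12+\frac x2+\frac x{40}\sin\log|x|$ on $[-1,1]$. The density is bounded above and below, and $W$ grows quadratically at $b$. But $F'(0)$ does not exist, so $\mu_n$ has no nonrandom limit in probability.

**Example 2.** Fix $\alpha>0$ and put $x_j=2^{-j}(\log j)^\alpha$. For all large $j$, raise the uniform density by $\frac1{20}$ on $[x_j,x_j+2^{-j})$ and lower it by $\frac1{20}$ on the next interval of the same length. Make the mirror changes on the negative axis. Then $F'(0)=\frac12$, so (C3) holds.

At the middle of the $j$th raised interval, take $\zeta=0$ and a step $2^{-j-1}$ in $\theta$. By (12), $|\Delta|=\beta4^{-j}/20$. Hence $\rho_j(\varepsilon)\le C(\log j)^\alpha$ for $\varepsilon<\beta/20$.

In the other direction, $|M'(\theta)-\theta|\le2^{-j-l}$ for $|\theta|\le x_{j+l}$. So (12) gives $|\Delta(h,u)|\le(C2^{-l}+o(1))4^{-j}$ when $|u|\le2^{-j}$ and $|h|\le x_{j+l}-2^{-j}$. Choosing $l$ large gives $\rho_j(\varepsilon)\ge c_\varepsilon(\log j)^\alpha$ for large $j$.

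The bootstrap is therefore consistent in probability for every $\alpha>0$, and almost surely if and only if $\alpha>\frac12$.

**Example 3.** For the double exponential law, $M(\theta)=|\theta|+e^{-|\theta|}$ and
$$\kappa(\theta)=2e^{-|\theta|}(\sinh|\theta|-|\theta|)\sim|\theta|^3/3.$$
Hence $g(y)\ge c|y|^{3/2}$ for small $y$ on the diagonal. A nonzero limit in Theorem 3 would require $r_n=n^{1/2+o(1)}$, and then $g_n$ would be unbounded. No normalization $r_n\to\infty$ gives a nonrandom bootstrap limit other than the point mass at zero.

**Example 4.** A singular Hessian does not always defeat the bootstrap. On a small interval around zero let
$$M(\theta)^2=1+\theta^2-\theta^2/\log(1/|\theta|).$$
This $M$ is convex there. Continue it along its tangents until they meet $|\theta|$, and round the corners slightly. The result is an even convex $C^1$ function that stays below $\sqrt{1+\theta^2}$ for $\theta\ne0$. So $F=(1+M')/2$ satisfies (H), (C1) and (C2), but $2\beta F'(0)=1$.

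In (4), put $y=z/\sqrt n$, maximize over $\zeta$, and set $\theta=v\log n/\sqrt n$. This gives
$$\frac n{\log n}\,g(z/\sqrt n)\to\max_v\{2(z_1+z_2)v-2v^2\}=\tfrac12(z_1+z_2)^2.$$
By Theorem 3, the bootstrap is consistent in probability at the rate $\sqrt n/\log n$, with a nonzero normal limit.

## 4. Appendix 1

This section proves the lemmas used in Section 2. The first two extract the second moment and uniqueness from the behavior of the bootstrap.

**Lemma 1.** *If $\sqrt n(b_n^*-b_n)$ is tight, then $F|x|^2<\infty$.*

**Proof.** Suppose $F|x|^2=\infty$, and put $\sigma_n^2=W_n(b_n)$. We first show that $\sigma_n\to\infty$ almost surely. For each $R$,
$$\sigma_n^2\ge\inf_aF_n(\psi_a1_{\{|x|\le R\}})\to w_R:=\inf_aF(\psi_a1_{\{|x|\le R\}}).$$
Indeed, both infima may be restricted to centers in the ball of radius $R$, where the uniform law of large numbers applies. Suppose $w_R$ stays bounded as $R\to\infty$. Take minimizers along a sequence on which each center either converges or tends to infinity. By Fatou's lemma, at least one center converges and the limiting centers have finite cost under $F$. This is impossible, so $w_R\to\infty$.

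Let $Y=\sqrt nF_n^*s_{b_n}$. Since $F_ns_{b_n}=0$ and $|s_a|^2=\psi_a$,
$$E^*|Y|^2=\sigma_n^2,\qquad E^*|Y|^4\le3\sigma_n^4+n^{-1}F_n\psi_{b_n}^2\le4\sigma_n^4.$$
The Paley–Zygmund inequality gives $P^*(|Y|^2\ge\sigma_n^2/2)\ge1/16$.

By (1) with $h=Y/\sqrt n$, we have $W_n^*(b_n^*)\le W_n^*(b_n)-|Y|^2/n$. Also $W_n(b_n^*)\ge W_n(b_n)$. On the event $\sqrt n|b_n^*-b_n|\le K$ it follows that
$$|Y|^2\le\sqrt n\sup_{|h|\le K/\sqrt n}|\mathbb G_n^*(\psi_{b_n+h}-\psi_{b_n})|.$$
These functions have Lipschitz constant $2(\psi_{b_n}^{1/2}+K)$ in $h$. By Proposition 1(a), the right side has $P^*$-mean at most $CK(\sigma_n+K)$. Therefore, for every $K$,
$$P^*(\sqrt n|b_n^*-b_n|>K)\ge\frac1{16}-\frac{CK(\sigma_n+K)}{\sigma_n^2}\to\frac1{16}$$
almost surely. This contradicts tightness. ∎

Part (a) of the next lemma is the standard consistency statement (cf. Pollard (1981)). The link between instability and multiple optima, which underlies part (b), appears in Ben-David, von Luxburg and Pál (2006).

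**Lemma 2.** *Assume (C1), and let $\mathcal M$ be the set of minimizers of $W$.*

*(a) $\mathcal M$ is nonempty and compact. Each of its members has $k$ distinct centers, with clusters of positive probability. Almost surely, $\operatorname{dist}(b_n,\mathcal M)\to0$, and $\operatorname{dist}(b_n^*,\mathcal M)\to0$ in $P^*$-probability.*

*(b) If $b_n^*-b_n\to0$ in probability, or if $b_n$ converges in probability to a constant, then (C2) holds.*

**Proof.** (a) The support of $F$ is infinite. A configuration with fewer than $k$ centers is strictly improved by adding a new support point, so its cost exceeds $\inf W$. This proves the statement about clusters. Together with Fatou's lemma, it also shows that every minimizing sequence is bounded and has its limit points in $\mathcal M$.

Let $d_2$ be the Mallows distance. Then $|(Q\psi_a)^{1/2}-W(a)^{1/2}|\le d_2(Q,F)$ for all $a$, and $d_2(F_n,F)\to0$ almost surely (Bickel and Freedman (1981)). Couple each bootstrap draw optimally with a draw from $F$. The empirical distribution $F_n'$ of the latter draws satisfies $E^*d_2(F_n^*,F_n')^2\le d_2(F_n,F)^2$. So, almost surely, $d_2(F_n^*,F)\to0$ in $P^*$-probability. Thus $b_n$ and $b_n^*$ are minimizing sequences for $W$ in the stated senses.

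(b) Fix $a^0\in\mathcal M$. By Proposition 2, the processes $\mathbb G_n(\psi_a-\psi_{a^0})$ and $\mathbb G_n^*(\psi_a-\psi_{a^0})$ have continuous Gaussian limits $B$ and $B'$ on a compact neighborhood of $\mathcal M$. Along a subsequence they converge jointly with $b_n$ to $(B,B',\xi)$, where $\xi\in\mathcal M$ and $B'$ is independent of $(B,\xi)$.

Suppose $b_n^*-b_n\to0$ in probability, and let $a\in\mathcal M$. Optimality gives $(\mathbb G_n+\mathbb G_n^*)(\psi_{b_n^*}-\psi_a)\le0$. In the limit,
$$B'(\xi)-B'(a)\le B(a)-B(\xi)\quad\text{almost surely}.$$
Given $(B,\xi)$, the right side is constant and the left side is normal with variance $F(\psi_\xi-\psi_a)^2$. This variance must vanish. If instead $b_n$ tends to a constant $\xi$, then $\mathbb G_n(\psi_{b_n}-\psi_a)\le0$ gives $B(\xi)-B(a)\le0$ almost surely, with the same conclusion.

So almost every $x$ in the cluster of $a_i$ is equidistant from $a_i$ and some center of $\xi$. By (H), $a_i$ is itself a center of $\xi$. Thus any two given members of $\mathcal M$ are almost surely relabellings of $\xi$, and hence of each other. ∎

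For a continuous function $\varphi$ on a closed ball $D\subset\mathbb R^p$, define
$$\varphi^\#(z)=\max_{t\in D}\{2z\cdot t-\varphi(t)\}.$$
This function is convex. If $t$ is a maximizer, then $2t\in\partial\varphi^\#(z)$.

**Lemma 3.** *Let $\varphi_n$ be nonrandom continuous functions on closed balls $D_n$, with $\min\varphi_n=0$. Let $Y_n\Rightarrow Y\sim N(0,S)$ with $S$ nonsingular, and let $\epsilon_n\to0$ in probability. Suppose that, with probability tending to one, $U_n\in D_n$ and*
$$\varphi_n(U_n)-2Y_n\cdot U_n\le\varphi_n(t)-2Y_n\cdot t+\epsilon_n|t-U_n|\quad\text{for all }t\in D_n.$$

*(a) $U_n$ is tight if and only if $\varphi_n^\#$ is pointwise bounded.*

*(b) If $\varphi_n^\#$ converges pointwise to a finite function $\gamma$, then $(Y_n,U_n)\Rightarrow(Y,\frac12\nabla\gamma(Y))$.*

*(c) If $U_n\Rightarrow N(v,\Sigma)$, then $\varphi_n^\#(z)\to z'Az+2v\cdot z$, where $A$ is the symmetric nonnegative definite solution of $ASA=\Sigma$.*

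**Proof.** Let $t_n(z)$ be a maximizer in $\varphi_n^\#(z)$. Compare it with $U_n$ in that maximum, and add the hypothesis at $t=t_n(z)$. This gives, simultaneously for all $z$,
$$2(Y_n-z)\cdot(U_n-t_n(z))\ge-\epsilon_n|U_n-t_n(z)|. \tag{13}$$

(a) Let $U_n$ be tight. Suppose that along a subsequence $|t_n(z)|\to\infty$ and $t_n(z)/|t_n(z)|\to e$. Dividing (13) by $|t_n(z)|$ gives $(Y-z)\cdot e\le0$ almost surely, which is false. So $t_n(z)$ is bounded for each $z$. Now use $2z\cdot t_n(0)\le\varphi_n^\#(z)\le2z\cdot t_n(z)$.

Conversely, let $\varphi_n^\#$ be pointwise bounded. By Proposition 3, $t_n(z)$ is bounded uniformly for $z$ in bounded sets. Taking $z=Y_n+U_n/|U_n|$ in (13) gives $(2-\epsilon_n)|U_n|\le(2+\epsilon_n)|t_n(z)|$, so $U_n$ is tight.

(b) Put $m=\frac12\nabla\gamma$, and let $(Y,U)$ be a subsequential weak limit of $(Y_n,U_n)$. At each differentiability point $z$ of $\gamma$, $t_n(z)\to m(z)$. By (13), almost surely $(Y-z)\cdot(U-m(z))\ge0$ for all $z$ in a countable dense set of such points. Almost surely, $\gamma$ is differentiable at $Y$. If $U\ne m(Y)$, let $z\to Y$ through this set, with the direction of $z-Y$ tending to that of $U-m(Y)$. Since $m(z)\to m(Y)$, we get $-|U-m(Y)|\ge0$, a contradiction.

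(c) By (a) and (b), each subsequential limit $\gamma$ of $\varphi_n^\#$ is finite, and $\frac12\nabla\gamma$ carries $N(0,S)$ to $N(v,\Sigma)$. So does $z\mapsto v+Az$. Proposition 4 and $\gamma(0)=0$ identify $\gamma$. ∎

For convex functions, the passage of quadratic expansions through conjugation is classical (Rockafellar and Wets (1998), Chapter 13). In the next lemma, the bound (1) takes the place of convexity.

**Lemma 4.** *Let $\varphi_n$ be continuous on closed balls $D_n$ that eventually contain every bounded set. Suppose that for each $t_0\in D_n$ there is a vector $v$ with*
$$\varphi_n(t)\le\varphi_n(t_0)+v\cdot(t-t_0)+|t-t_0|^2\quad\text{on }D_n.$$
*If $\varphi_n^\#(z)\to z'Az$ for all $z$, with $A$ positive definite, then $\varphi_n(t)\to t'A^{-1}t$ locally uniformly.*

**Proof.** Let $t$ range over a bounded set and put $z=A^{-1}t$. By Proposition 3, all the following limits are uniform. First,
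$$\varphi_n(t)\ge2z\cdot t-\varphi_n^\#(z)\to t'A^{-1}t.$$
Next, a maximizer $t_0$ in $\varphi_n^\#(z)$ tends to $Az=t$, so it is eventually interior to $D_n$. An affine function of slope $2z$ touches $\varphi_n$ from below at $t_0$, which forces $v=2z$. Hence
$$\varphi_n(t)\le2z\cdot t-\varphi_n^\#(z)+|t-t_0|^2\to t'A^{-1}t.\qquad∎$$

The last two lemmas give almost sure estimates under a second moment alone. For both, assume (C1) and (C2), and put
$$\tau_j=F\min\{2^{-j}\langle x\rangle^3,\ 2^j\langle x\rangle\},\qquad L_j=\tau_j^{-1/2}.$$
Summing two geometric series gives $\sum_j\tau_j\le CF\langle x\rangle^2<\infty$. Also $\tau_j\ge2^{-j}$. So $L_j\to\infty$ and $2^{-j}L_j\to0$. As before, $4^{j-1}<n\le4^j$.

**Lemma 5.** *Almost surely,*
$$\sup_{|a-b|\le\eta_0}|\mathbb G_ns_a|=o(L_j)\qquad\text{and}\qquad\sup_{|a-b|\le L_j/\sqrt n}|\mathbb G_n(s_a-s_b)|\to0.$$

**Proof.** For a fixed class of functions, $\sqrt n\sup_f|\mathbb G_nf|$ is a submartingale. By Doob's inequality and Proposition 1(b) with $q=2$, the first supremum exceeds $\varepsilon L_j$ for some $n$ in the $j$th block with probability at most $C\tau_j/\varepsilon^2$. The Borel–Cantelli lemma gives the first assertion.

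For the second, we show that optimality of $b$ limits the mass near the cluster boundaries. Let $E_\eta$ be the set of $x$ for which some center $b_i$, other than the one assigned to $x$, satisfies
$$r:=|x-b_i|\le\psi_b(x)^{1/2}+2\eta.$$
For such $x$ we have $r\ge c\langle x\rangle$, because the centers are distinct. Put $D_h=\psi_b-2h\cdot s_b+|h|^2-\psi_{b+h}$. By (1) and (3), $D_h\ge0$ and $FD_h\le|h|^2$.

Given $x\in E_\eta$, let $h$ move only $b_i$, by $3\sqrt d\,\eta$ along a signed coordinate direction chosen so that $h_i\cdot(x-b_i)\ge3\eta r$. Then
$$D_h(x)\ge\psi_b(x)-r^2+2h_i\cdot(x-b_i)\ge-4\eta r+6\eta r=2\eta r.$$
Only $2p$ vectors $h$ occur. Summing over them and integrating gives
$$F(\langle x\rangle1_{E_\eta})\le C\eta. \tag{14}$$

Now take $\eta=2^{1-j}L_j$, so that $L_j/\sqrt n\le\eta$ and $\eta^2\le4\tau_j$. For $|a-b|\le\eta$, split $s_a-s_b$ according to whether $\langle x\rangle>2^j$. The part on $\{\langle x\rangle>2^j\}$ contributes at most
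$$C2^jF(\langle x\rangle1_{\{\langle x\rangle>2^j\}})\le C\tau_j$$
to the expected maximum over the block.

Points outside $E_\eta$ do not change cluster. So the other part has the envelope
$$H=C\langle x\rangle1_{E_\eta}1_{\{\langle x\rangle\le2^j\}}+\eta.$$
By the Cauchy–Schwarz inequality and (14),
$$FH^2\le C\eta^{1/2}(2^j\tau_j)^{1/2}+C\eta^2\le C\tau_j^{1/4}.$$
Also $4^{-3j}FH^8\le C\tau_j$. By Proposition 1(b) with $q=8$ and Doob's inequality, the maximum of this part over the block has eighth moment at most $C\tau_j$. Markov's inequality and the Borel–Cantelli lemma finish the proof. ∎

The next proof uses the summability of normal approximation errors after truncation, a device that goes back to Friedman, Katz and Koopmans (1966).

**Lemma 6.** *(a) If $x_j\ge0$ and $\sum_j\exp(-cx_j^2)<\infty$ for every $c>0$, then $1+|Z_n|=o(x_j)$ almost surely.*

*(b) There is a constant $C_0$, depending only on $V$, with the following property. If the nonrandom vectors $z_j$ satisfy $\sum_{j\in J}\exp(-C_0|z_j|^2)=\infty$, then almost surely $|Z_{4^j}-z_j|\le1$ for infinitely many $j\in J$.*

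**Proof.** Replace $s_b$ by $s_b1_{\{\langle x\rangle\le2^j\}}$, whose covariance $V_j$ tends to $V$. For $n$ in the $j$th block, this changes $\sqrt nF_ns_b$ with probability at most $\tau_j$, and changes its mean by at most $C\tau_j$. The third absolute moment of a truncated summand is at most $C2^j\tau_j$. By Proposition 5, for large $j$ and every ball $D$,
$$|P(Z_n\in D)-N(0,V_j)(D)|\le C\tau_j. \tag{15}$$

(a) For large $\lambda$, Ottaviani's inequality and (15) give
$$P\Big(\max_{4^{j-1}<n\le4^j}|Z_n|>4\lambda\Big)\le2P(|Z_{4^j}|>\lambda)\le Ce^{-c\lambda^2}+C\tau_j.$$
The hypothesis implies $x_j\to\infty$. Take $\lambda=\varepsilon x_j$ and apply the Borel–Cantelli lemma.

(b) Write $Z_{4^j}=\frac12Z_{4^{j-1}}+\frac{\sqrt3}2Y_j$. Here $Y_j$ is independent of the first $4^{j-1}$ observations and is distributed as $Z_{3\cdot4^{j-1}}$. Put $w_j=\exp(-C_0|z_j|^2)$. By (15), for a suitable $C_0$ and large $j$,
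$$P\big(|Z_{4^j}-z_j|\le1\mid X_1,\dots,X_{4^{j-1}}\big)\ge c\,w_j\exp(-C_0|Z_{4^{j-1}}|^2)-C\tau_j.$$
By Lévy's conditional Borel–Cantelli lemma, it suffices to show that $\sum_{j\in J}w_j\exp(-C_0|Z_{4^{j-1}}|^2)$ diverges almost surely.

If it does not, it is bounded on some event of probability $\pi>0$. Choose $K$ with $P(|Z_n|>K)\le\pi/2$ for all $n$. The integral of the series over that event is then at least $\frac\pi2e^{-C_0K^2}\sum_{j\in J}w_j=\infty$, a contradiction. ∎

## 5. Appendix 2

We state here the published results used above. All our classes of functions are jointly Borel measurable in the argument and a Euclidean parameter.

The subgraphs of the coordinates of $s_a$, of $s_a-s_b$, and of their truncations to balls are defined by a bounded number of polynomial inequalities of bounded degree. They therefore form Vapnik–Chervonenkis (VC) classes, with index depending only on $k$ and $d$. For bounded sets of centers, these classes and the differences $\psi_a-\psi_{a^0}$ have envelope $C\langle x\rangle$.

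**Proposition 1.** *Let $\mathbb G_n$ be the empirical process of $n$ independent draws from a law $Q$.*

*(a) (van der Vaart (1998), Example 19.7 and Corollary 19.35.) If $f_0=0$ and $|f_h-f_{h'}|\le\ell\,|h-h'|$ for $h,h'$ in the ball of radius $\eta$ in $\mathbb R^p$, then*
$$E\sup_{|h|\le\eta}|\mathbb G_nf_h|\le C_p\,\eta\,(Q\ell^2)^{1/2}.$$

*(b) (van der Vaart and Wellner (1996), Theorems 2.6.7, 2.14.1 and 2.14.5.) For a VC subgraph class with envelope $H$, and $q\ge2$,*
$$E\sup_f|\mathbb G_nf|^q\le C\{(QH^2)^{q/2}+n^{1-q/2}QH^q\},$$
*where $C$ depends only on $q$ and the VC index.*

**Proposition 2 (Giné and Zinn (1990); van der Vaart (1998), Chapter 19).** *Consider a class with an $F$-square integrable envelope. Suppose it is either VC subgraph, or Lipschitz in a bounded Euclidean parameter with a square integrable Lipschitz constant. Then $\mathbb G_n$ converges weakly in the supremum norm to the $F$-Brownian bridge, whose paths are uniformly continuous in $L^2(F)$. For almost every sample sequence, $\mathbb G_n^*$ has the same weak limit under $P^*$.*

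**Proposition 3 (Rockafellar (1970), Theorems 10.6, 10.8, 10.9, 24.5 and 25.5).** *A pointwise bounded sequence of convex functions $\gamma_n$ on $\mathbb R^p$ is equi-Lipschitz on bounded sets and has a pointwise convergent subsequence. Pointwise convergence to a finite function $\gamma$ is locally uniform. The limit is differentiable almost everywhere, and $\nabla\gamma$ is continuous on its domain. If $z_n\to z$, $v_n\in\partial\gamma_n(z_n)$ and $\gamma$ is differentiable at $z$, then $v_n\to\nabla\gamma(z)$.*

**Proposition 4 (McCann (1995)).** *Let $\mu$ be an absolutely continuous probability law on $\mathbb R^p$. Two gradients of convex functions that carry $\mu$ to the same law agree $\mu$-almost everywhere. No moment condition is required.*

**Proposition 5 (Bentkus (2003)).** *Let $\xi_1,\dots,\xi_n$ be independent and identically distributed in $\mathbb R^p$, with mean zero and identity covariance. On every convex Borel set, the law of $n^{-1/2}\sum_i\xi_i$ differs from $N(0,I)$ by at most $C_p\,n^{-1/2}E|\xi_1|^3$.*
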